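# The Cost of Consistent Hypothesis Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

A hypothesis selection algorithm is *consistent* if withdrawing some losing hypotheses, and running it again on the same samples, does not change the winner. We determine the sampling cost of this property for probably approximately optimal (PAO) selection with bounded utilities. The error probability is δ, and inconsistency is allowed with probability η ≤ δ. We find the exact problem-dependent leading constant in the limit of high confidence and then small tolerance. For a fixed number of hypotheses, the cost rises by a worst-case factor of min{2, ln η / ln δ}. Once η reaches δ², perfect consistency costs nothing more, and it is optimal to wait for confidence intervals to separate. With many hypotheses the price of perfect consistency is unbounded. With zero tolerance, perfect consistency at finite expected cost is possible for randomized algorithms and impossible for deterministic ones.

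## 1 Introduction

Selection is often repeated on overlapping pools. A candidate treatment is withdrawn, a shortlist is revised, or a hill-climber moves to a new neighbourhood and reuses its stored samples. The answers should fit together. If $H_1$ is chosen over $H_2$, and $H_2$ over $H_3$, then the same data should not choose $H_3$ over $H_1$.

The GenHS algorithm (Fong 1995) keeps a confidence interval for each of $k$ hypotheses, at level about $\delta/k$. It stops when the leader's interval clears the others, up to a tolerance $\epsilon$. Later algorithms combine the evidence about two hypotheses in one likelihood ratio, and attain the optimal cost as $\delta\to0$ (Garivier & Kaufmann 2016). Separate intervals can cost twice as much, so they appear to be merely wasteful.

We ask whether the extra samples buy something that cannot be bought more cheaply. We show that they buy consistency.

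Informally, fix a level $\theta$ between the means of the winner and a rival. Let $x$ be the log-likelihood evidence that the winner lies above $\theta$, and $y$ the evidence that the rival lies below it. To first order, it is necessary and sufficient to sample until, for every rival and every $\theta$,

$$x\ge\ln\frac k\delta\qquad\text{or}\qquad y\ge\ln\frac1\delta\qquad\text{or}\qquad x+y\ge\ln\frac{k^2}{\eta}.$$

For fixed $k$ and $\eta=\delta$ this is the likelihood ratio condition. For $\eta\le k\delta^2$ the third clause is redundant, and what remains is interval separation. The lower bound covers all algorithms, including randomized ones and those that treat the hypotheses asymmetrically.

## 2 The Consistent Selection Problem

A *problem* assigns to each of $H_1,\dots,H_k$, $k\ge3$, an unknown utility distribution on $[0,1]$ with mean $\mu_i$. Its *table* consists of an infinite row of independent samples for each hypothesis, together with an independent random seed. An algorithm receives a nonempty *pool* $S\subseteq\{1,\dots,k\}$. It may use the seed, and it reads the rows in $S$ from left to right in any adaptive order. It halts almost surely and returns $g(S)\in S$.

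The algorithm is *PAO* if, for every problem and pool, $\mu_{g(S)}\ge\max_{i\in S}\mu_i-\epsilon$ with probability at least $1-\delta$. Until section 5 we assume $0<\epsilon\le1/2$. A table is *consistent* if

$$g(S)\in T\subseteq S\quad\text{implies}\quad g(T)=g(S).$$

This is independence of irrelevant alternatives in the sense of Nash (1950). The algorithm is *$\eta$-consistent* if, for every problem, the table is consistent with probability at least $1-\eta$. We assume $0\le\eta\le\delta$.

Write $i\succ j$ when $g(\{i,j\})=i$. On a consistent table the winner of a triple beats both other members, so $\succ$ is transitive. In particular, a hill-climber that repeatedly selects among its current hypothesis and that hypothesis's neighbours cannot cycle.

A *profile* $\nu=(\nu_1,\dots,\nu_s)$, $2\le s\le k$, lists the distributions of a pool, indexed so that $1>\mu_1>\mu_2\ge\dots\ge\mu_s>0$. A *placement* assigns its members to distinct hypotheses. Our upper bound holds for every placement, and our lower bounds hold for a uniformly random one. If member $i$ is sampled $N_i$ times, the cost is $\sum_ic_iN_i$. Here $c_i=c(\mu_i)$ for a known, positive, continuous function $c$ on $[0,1]$. The choice $c=1$ gives sample complexity. A decreasing affine $c$ gives Fong's cost, which is negative utility.

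We let $L=\ln(1/\delta)\to\infty$ with the profile fixed, and allow $k$ and $\eta$ to vary so that

$$\frac{\ln k}{L}\to\kappa\in[0,\infty),\qquad\frac{\ln(1/\eta)}{L}\to a\in[1,\infty].$$

Fixed $k$ corresponds to $\kappa=0$, and $\eta=0$ to $a=\infty$.

Let $K_i^-(\theta)$ be the infimum of $\mathrm{KL}(\nu_i,\lambda)$ over distributions $\lambda$ on $[0,1]$ with mean at most $\theta$. Define $K_i^+(\theta)$ in the same way with mean at least $\theta$. Both are finite and convex on $(0,1)$, hence continuous there. The function $K_i^-$ is nonincreasing and vanishes exactly for $\theta\ge\mu_i$, and symmetrically for $K_i^+$. Put

$$\Phi(x,y)=\max\left\{\frac{x}{1+\kappa},\ y,\ \frac{x+y}{a+2\kappa}\right\}.$$

Call $t\in[0,\infty)^s$ *feasible* if

$$\Phi\big(t_1K_1^-(\theta),\,t_jK_j^+(\theta)\big)\ge1\quad\text{for all }j\ge2\text{ and }\theta\in[\mu_j,\mu_1].$$

The feasible set is closed and nonempty. Let $C(\nu)$ be the minimum of $\sum_ic_it_i$ over it. We will prove that this is the optimal constant.

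## 3 Consistent PAO Algorithms

### 3.1 A Skeleton Based on Scores

We give each hypothesis a score that depends only on its own row. Returning the highest score is then consistent. Three questions remain: (1) Why is the highest score PAO? (2) When can we predict it without computing the scores in full? (3) Which samples should we draw?

Let $d=\lceil2/\epsilon\rceil$ and $\theta_r=r/d$, and set

$$\alpha=\frac{4k}\delta,\qquad\beta=\frac4\delta,\qquad m=\lceil32d^2\ln(8d^2\alpha)\rceil.$$

Let $\tau>1$ solve $4k^2(1+\ln\tau)=\eta\tau$, with $\tau=\infty$ if $\eta=0$. After division by $L$, the numbers $\ln\alpha$, $\ln\beta$ and $\ln\tau$ tend to $1+\kappa$, $1$ and $a+2\kappa$.

For a row $X_1,X_2,\dots$ and $\theta\in(0,1)$, define

$$A_n(\theta)=\max_{0\le n'\le n}\int_0^1\prod_{l\le n'}\Big(1-b+b\frac{X_l}{\theta}\Big)db,\qquad B_n(\theta)=\max_{0\le n'\le n}\int_0^1\prod_{l\le n'}\Big(1-b+b\frac{1-X_l}{1-\theta}\Big)db.$$

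These measure the evidence that the mean is above or below $\theta$. Both are at least 1. As functions of $\theta$, $A_n$ is nonincreasing and $B_n$ is nondecreasing. The integrals are known mixture martingales (Agrawal et al 2021, Orabona & Jun 2024). We use the duality formula of Honda and Takemura (1990),

$$K_i^-(\theta)=\max_{0\le b\le1}E_{\nu_i}\ln(1-b+bX/\theta),\tag{1}$$

and its reflection for $K_i^+$.

**Proposition 1** *Consider a row drawn from $\nu_i$.*

*(a) If $\mu_i\le\theta$ then $P(A_\infty(\theta)\ge z)\le1/z$. If $\mu_i\ge\theta$ the same holds for $B_\infty(\theta)$.*

*(b) Almost surely, $n^{-1}\ln A_n(\theta)\to K_i^-(\theta)$ and $n^{-1}\ln B_n(\theta)\to K_i^+(\theta)$.*

*(c) On every row, $\max\{A_m(\theta_r),B_m(\theta_{r+1})\}\ge\alpha$ for $1\le r\le d-2$.*

**Proof:** By symmetry we treat $A$. Let $M_n$ be its defining integral over $n$ samples. When $\mu_i\le\theta$ this is a nonnegative supermartingale starting at 1, so (a) is Ville's inequality.

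For (b), let $f(b)$ be the expectation in (1). Restrict the integral to a closed interval $I\subset[0,1)$. Jensen's inequality and the strong law show that $\liminf n^{-1}\ln M_n$ is at least the average of $f$ over $I$. The function $f$ is continuous on $[0,1)$, and $f(b)\ge bf(1)$ for $0<b<1$ by concavity. So these averages have supremum $K_i^-(\theta)$.

Conversely, take $\lambda$ with mean at most $\theta$ and $\mathrm{KL}(\nu_i,\lambda)<\infty$. Let $\ell_n$ be the likelihood ratio of $\nu_i$ to $\lambda$ on $n$ samples. Then $E_{\nu_i}[M_n/\ell_n]\le E_\lambda M_n\le1$. By Borel–Cantelli, $M_n\le n^2\ell_n$ eventually, so $\limsup n^{-1}\ln M_n\le\mathrm{KL}(\nu_i,\lambda)$. The limit is therefore $K_i^-(\theta)$. It is nonnegative, so it is also the limit for the running maximum.

For (c), suppose that the first $m$ samples average at least $\theta_r+1/(2d)$. Otherwise the symmetric argument applies to $B$. Take $b=\theta_rv$ with $1/(8d)\le v\le1/(4d)$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$, the logarithm of the product is at least $mv(1/(2d)-v)\ge m/(32d^2)$. These $b$ fill an interval of length at least $1/(8d^2)$, so $M_m\ge\alpha$. □

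Each hypothesis takes *tests* $r=1,\dots,d-2$ on its own row. Test $r$ is *open* until the first $n$ at which

$$A_n(\theta_r)\ge\alpha\qquad\text{or}\qquad B_n(\theta_{r+1})\ge\max\{\beta,A_n(\theta_r)\}.\tag{2}$$

It is then *passed* if the first inequality holds, and *failed* otherwise. By proposition 1(c), every test closes within $m$ samples. The *score* $W_i$ is the number of tests that $H_i$ eventually passes. We rank hypotheses by score, breaking ties by index.

The maximum in (2) matters. A test can fail only when the evidence against it outweighs all earlier evidence in its favour. This will make early predictions reliable.

**Proposition 2** *The tests that $H_i$ eventually passes are exactly $1,\dots,W_i$. The top-ranked member of any given pool is $\epsilon$-optimal in that pool with probability at least $1-\delta/2$.*

**Proof:** Suppose test $r$ fails at time $n$, and let $r'>r$. Then $A_n(\theta_{r'})\le A_n(\theta_r)<\alpha$ and $B_n(\theta_{r'+1})\ge\max\{\beta,A_n(\theta_{r'})\}$. So test $r'$ has also failed by time $n$. This proves the first claim.

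Let $\mu^*$ be the best mean in the pool. We may assume $\mu^*>\epsilon$. Then $r=\lceil d(\mu^*-\epsilon)\rceil$ satisfies $0<\mu^*-\epsilon\le\theta_r<\theta_{r+1}<\mu^*$, so test $r$ exists. A fixed best member fails it with probability at most $1/\beta$. Each member that is not $\epsilon$-optimal passes it with probability at most $1/\alpha$. If none of these events occurs, the best member outscores all such members. Finally, $1/\beta+k/\alpha=\delta/2$. □

When $H_i$ has been sampled $n$ times, define the evidence $U_i(r)$ for a pass and $V_i(r)$ for a failure as follows.

| State of test $r$ | $U_i(r)$ | $V_i(r)$ |
|---|---|---|
| passed | $\infty$ | $1$ |
| failed | $1$ | $\infty$ |
| open | $A_n(\theta_{r+1})$ | $B_n(\theta_r)$ |

Also set $U_i(d-1)=V_i(0)=1$.

> **Algorithm RankHS:** *Sample members of $S$ by any strategy, taking at most $m$ samples of each. Return $H_g$ as soon as*
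> $$U_g(w+1)\,V_j(w)\ge\tau\quad\text{for all }j\in S\setminus\{g\}\text{ and }w=0,\dots,d-2.\tag{3}$$
> *If every member has $m$ samples and (3) has not held, return the top-ranked member.*

**Proposition 3 (Termination Condition)** *With probability at least $1-\eta/2$, RankHS returns the top-ranked member for all pools and all sampling strategies simultaneously. Hence it is PAO and $\eta$-consistent.*

**Proof:** For row $i$, let $Z_i$ be the largest of the values $A_\infty(\theta_r)$ with $\theta_r\ge\mu_i$ and $B_\infty(\theta_r)$ with $\theta_r\le\mu_i$, over $1\le r\le d-1$. We claim that at all times

$$U_i(r)\le Z_i\ \text{ if test }r\text{ eventually fails},\qquad V_i(r)\le Z_i\ \text{ if it eventually passes}.\tag{4}$$

Since $Z_i\ge1$, we need only consider a test that is open at the current time $n$.

Suppose it fails at time $n'>n$. If $\mu_i\le\theta_{r+1}$, the claim holds by definition. Otherwise (2) gives

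$$A_n(\theta_{r+1})\le A_{n'}(\theta_r)\le B_{n'}(\theta_{r+1})\le Z_i.$$

Suppose it passes. If $\mu_i\ge\theta_r$, the claim again holds by definition. Otherwise $Z_i\ge\alpha$, and since the test is still open,

$$B_n(\theta_r)\le B_n(\theta_{r+1})<\max\{\beta,A_n(\theta_r)\}\le\alpha.$$

This proves (4).

Now suppose (3) holds while $W_g\le W_j$ for some $j\ne g$ in the pool. Take $w=W_g$. Test $w+1$ of $H_g$ eventually fails or does not exist. Test $w$ of $H_j$ eventually passes or does not exist. So (3) and (4) give $Z_gZ_j\ge\tau$.

The $Z_i$ are independent. By monotonicity in $\theta$, each is a maximum of at most two variables with tails bounded by $1/z$. A product of two independent variables with such tails reaches $\tau$ with probability at most $(1+\ln\tau)/\tau$. Hence the probability that any pair has $Z_iZ_j\ge\tau$ is at most $2k^2(1+\ln\tau)/\tau=\eta/2$, and it is zero if $\tau=\infty$.

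Choosing the top of one ranking is consistent. By proposition 2, the error probability is at most $\delta/2+\eta/2\le\delta$. □

RankHS keeps the worst-case guarantee of GenHS: no hypothesis is sampled more than $O(\epsilon^{-2}\ln(k/(\epsilon\delta)))$ times. For $\eta=0$, condition (3) requires that $H_g$ has passed a test which $H_j$ has failed. This is interval separation on a grid. In that case every strategy, including each of Fong's γ-IE strategies capped at $m$, returns the same hypothesis.

### 3.2 The Planning Strategy and its Cost

> **Planning Strategy:**
>
> 1. *Sample each member $n_0=\lceil\sqrt L\rceil$ times. Let $g$ have the highest sample mean $\hat\mu_g$. On the grid, put $\hat K_i^-=n_0^{-1}\ln A_{n_0}$ and $\hat K_i^+=n_0^{-1}\ln B_{n_0}$, with $\hat K_i^-(1)=\hat K_i^+(0)=0$.*
> 2. *Minimize $\sum_ic(\hat\mu_i)n_i$ over $n\in\{0,\dots,m\}^S$, subject to*
> $$\max\Big\{\frac{x}{\ln\alpha},\frac{y}{\ln\beta},\frac{x+y}{\ln\tau}\Big\}\ge1+\epsilon,\qquad x=n_g\hat K_g^-(\theta_{w+2}),\quad y=n_j\hat K_j^+(\theta_w),\tag{5}$$
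> *for all $j\ne g$ and $0\le w\le d-2$. If there is a solution, sample each member until it has at least $n_i$ samples.*
> 3. *If RankHS has not stopped, sample every member up to $m$.*

**Theorem 4** *For every profile $\nu$ and every $\rho>0$, there is $\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, RankHS with the planning strategy satisfies*

$$\limsup_{\delta\to0}\ \frac{E\sum_ic_iN_i}{L}\le(1+\rho)\,C(\nu).$$

**Proof:** Fix $\epsilon$. The grid is then fixed and $m=O(L)$. By proposition 1 and the law of large numbers, the following hold with probability tending to one.

- The leader $g$ is member 1, and $c(\hat\mu_i)=c_i+o(1)$.
- Uniformly over $n\le m$ and interior grid points, both $\ln A_n$ and $n\hat K_i^-$ equal $nK_i^-+o(L)$. The same holds for $\ln B_n$, $n\hat K_i^+$ and $nK_i^+$.
- No member $i$ fails a test with $\theta_{r+1}\le\mu_i$ or passes one with $\theta_r\ge\mu_i$.

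The cost is always $O(L)$, so the complement contributes $o(L)$ to its expectation. We work on this event.

First, any solution of (5) makes RankHS stop by the end of step 2. Fix $j$ and $w$. Using the sample counts at the end of that step, put $x=n_1K_1^-(\theta_{w+2})$ and $y=n_jK_j^+(\theta_w)$. For large $L$ they satisfy (5) with $1+\epsilon/2$ on the right.

If $x>0$ then $\theta_{w+2}<\mu_1$, so test $w+1$ of member 1 exists and has not failed. Thus $\ln U_1(w+1)\ge x-o(L)$, which also holds when $x=0$. If $x\ge(1+\epsilon/2)\ln\alpha$, then $A_{n_1}(\theta_{w+1})\ge\alpha$. The test has then closed, so $U_1(w+1)=\infty$.

If $y>0$ then $\theta_w>\mu_j$, so test $w$ of member $j$ exists and has not passed. Thus $\ln V_j(w)\ge y-o(L)$, which also holds when $y=0$. If $y\ge(1+\epsilon/2)\ln\beta$, then $B_{n_j}(\theta_{w+1})\ge\beta$, while $\ln A_{n_j}(\theta_w)=o(L)$ because $K_j^-(\theta_w)=0$. The test has then closed, so $V_j(w)=\infty$.

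In the remaining case $x+y\ge(1+\epsilon/2)\ln\tau$, and the two lower bounds add to at least $\ln\tau$. So (3) holds in every case.

Second, (5) has a cheap solution. Let $t$ attain $C(\nu)$. Given $j$ and $w$, let $\theta$ be the point of $[\mu_j,\mu_1]$ nearest to $\theta_w$. Then

$$K_j^+(\theta_w)\ge K_j^+(\theta),\qquad K_1^-(\theta_{w+2})\ge K_1^-(\theta+2/d).$$

Feasibility and uniform continuity now show that, for all small enough $\epsilon$,

$$(1+\rho)\min_{j,w}\Phi\big(t_1K_1^-(\theta_{w+2}),\,t_jK_j^+(\theta_w)\big)>1+\epsilon.$$

For small $\epsilon$ and large $L$, the integers $n_i=\lceil(1+\rho)t_iL\rceil$ are therefore at most $m$ and satisfy (5). So steps 1 and 2 cost at most $(1+\rho)C(\nu)L+o(L)$. □

## 4 Trading Off Consistency and Cost

### 4.1 The Obstacle

Suppose an algorithm chooses $H_u$ over $H_v$. Imagine a third hypothesis, the *pivot*, whose utility is the constant $\theta$. To avoid a cycle, the algorithm must also choose $H_u$ over the pivot, or the pivot over $H_v$. Each of these choices rests on one noisy row alone. So a decision made from combined evidence commits the algorithm to a decision for which evidence cannot be combined.

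We now make this quantitative. To obtain the dependence on $k$, we hide $H_u$ and $H_v$ among many other hypotheses.

### 4.2 The Pivot Argument and the Lower Bound

**Proposition 5** *Consider an $\eta$-consistent PAO algorithm and a randomly placed profile. Fix $j\ge2$ and $\theta\in(0,1)$. Let $\lambda_1\gg\nu_1$ have mean below $\theta-\epsilon$, and let $\lambda_j\gg\nu_j$ have mean above $\theta+\epsilon$. For $i\in\{1,j\}$, let $\ell_i$ be the likelihood ratio of $\nu_i$ to $\lambda_i$ on $n_i$ samples from $\nu_i$. Put $q=\lfloor(k-\max\{s-2,1\})/2\rfloor$. Then for all real $x,y$ and all $z>0$,*

$$\begin{aligned}P(\text{member 1 is returned},\ &N_1\le n_1,\ N_j\le n_j)\ \le\ P(\ell_1>e^x)+P(\ell_j>e^y)+\frac2z\\&+2\delta\Big(z+\frac{e^x}q\Big)+\delta e^y+2\eta\Big(z+\frac{e^x}q\Big)\Big(z+\frac{e^y}q\Big).\end{aligned}\tag{6}$$

*If $\eta=0$, one may take $q=\lfloor(k-1)/2\rfloor$ for every $s$.*

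**Proof:** Place the $s-2$ other members uniformly at random. Let the pivot $p$ be the index of the first of them, or a uniformly random index if $s=2$. From the remaining indices choose two disjoint random groups $G_1,G_j$, each of size $q$. We condition on these choices and average at the end.

Let $Q$ be the law of the table $X$ in the following problem. Rows in $G_1$ have distribution $\lambda_1$, and rows in $G_j$ have distribution $\lambda_j$. The other members keep their distributions, and all remaining rows are zero. Let $X^\theta$ be $X$ with row $p$ replaced by the constant $\theta$. Under $Q$, this is also the table of a problem.

Define a second law $P'$ by choosing $u\in G_1$ and $v\in G_j$ uniformly. Redraw the first $n_1$ entries of row $u$ from $\nu_1$, and the first $n_j$ entries of row $v$ from $\nu_j$. Run the algorithm on $X$ with the pool formed by $u$, $v$ and the other members. Let $F$ be the event that it returns $u$ without reading beyond either redrawn prefix. The placement is uniform, so the average of $P'(F)$ is the left side of (6).

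The density of $X$ under $P'$ relative to $Q$ is $R_1R_j$, where $R_i$ is the average of the prefix likelihood ratios over the rows in $G_i$. Under $P'$, the redrawn row contributes $\ell_i/q$, and the other rows together contribute a term of mean at most 1. Let $\mathcal G$ be the event that

$$\ell_j\le e^y,\qquad R_1\le z+e^x/q,\qquad R_j\le z+e^y/q.$$

By Markov's inequality, the first three terms of (6) bound $P'(\mathcal G^c)$. Now consider three further events.

1. *On $X^\theta$, some $i\in G_1$ has $i\succ p$.* Under $Q$, the pool $G_1\cup\{p\}$ returns $p$ with probability at least $1-\delta$. On a consistent table this excludes the event, so its $Q$-probability is at most $\delta+\eta\le2\delta$. It depends only on the seed and the rows in $G_1$, whose density is $R_1$. Its intersection with $\mathcal G$ thus has $P'$-probability at most $2\delta(z+e^x/q)$.

2. *On $X^\theta$, $p\succ v$.* For fixed $v$, this depends only on the seed and row $v$, and has $Q$-probability at most $\delta$. Its intersection with $\mathcal G$ has $P'$-probability at most $\delta e^y$.

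3. *One of $X$ and $X^\theta$ is inconsistent.* This has $Q$-probability at most $2\eta$. The $P'$-probability of its intersection with $\mathcal G$ is at most the last term of (6).

Suppose $F$ occurs and none of these three events does. Consistency of $X$ gives $u\succ v$. This also holds on $X^\theta$, because the run on $\{u,v\}$ does not read row $p$. So $u\succ v\succ p\succ u$ on the consistent table $X^\theta$, which is impossible. This proves (6).

For $\eta=0$, carry out the construction as though $s=2$. The argument then bounds $P'(u\succ v)$ itself. Form another table by keeping the seed and rows $u,v$, placing the other members uniformly on the remaining indices with fresh rows, and setting all other rows to zero. Given the indices, its law is absolutely continuous with respect to the law of a problem's table. It is therefore consistent almost surely. On this table, $F$ again implies $u\succ v$. □

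**Theorem 6** *For every profile $\nu$ and every $C'<C(\nu)$, there is $\epsilon_0>0$ such that, for each $\epsilon\le\epsilon_0$, every family of $\eta$-consistent PAO algorithms satisfies*

$$P\Big(\sum_ic_iN_i\le C'L\Big)\to0.$$

*In particular, $\liminf E\sum_ic_iN_i/L\ge C'$.*

**Proof:** The set $T=\{t\ge0:\sum_ic_it_i\le C'\}$ is compact. Each $t\in T$ violates feasibility at some $j$ and $\theta$. By continuity there are $\rho>0$, a distribution $\lambda_1$ with mean at most $\theta-\rho$, and a distribution $\lambda_j$ with mean at least $\theta+\rho$, such that

$$x_0=(t_1+\rho)\mathrm{KL}(\nu_1,\lambda_1)+\rho,\qquad y_0=(t_j+\rho)\mathrm{KL}(\nu_j,\lambda_j)+\rho$$

satisfy

$$x_0<1+\kappa,\qquad y_0<1,\qquad x_0+y_0<a+2\kappa.\tag{7}$$

The open sets $\{t':t_1'<t_1+\rho,\ t_j'<t_j+\rho\}$ cover $T$. Choose a finite subcover. Let $\epsilon_0$ be smaller than $\mu_1-\mu_2$ and than each of its values of $\rho$.

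For one set in the subcover, apply proposition 5 with $n_i=\lfloor(t_i+\rho)L\rfloor$, $x=x_0L$ and $y=y_0L$. The two likelihood ratio tails vanish by the law of large numbers. Since $\ln q/L\to\kappa$, the inequalities (7) give

$$\delta e^x/q\to0,\qquad\delta e^y\to0,\qquad\eta e^{x+y}/q^2\to0.$$

As $\eta\le\delta$, every term of (6) except $2/z$ vanishes for fixed $z$. Since $z$ is arbitrary, the left side of (6) tends to zero. Member 1 is returned with probability at least $1-\delta$, so $(N_i/L)_i$ lies in this set with vanishing probability. Summing over the subcover completes the proof. □

### 4.3 Evaluating the Tradeoff

Theorems 4 and 6 identify $C(\nu)$ as the optimal constant for every profile. Let $C_0(\nu)$ be its value at $\kappa=0$ and $a=1$, where $\Phi(x,y)=x+y$. For $c=1$ this is the known optimal constant for identifying the best hypothesis with no consistency requirement (Garivier & Kaufmann 2016; for bounded utilities see Jourdan et al 2022, Lemma 1).

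**Theorem 7** *(a) If $a+\kappa\ge2$, and in particular if $\eta\le k\delta^2$, then*

$$C(\nu)=\min_{\mu_2<\theta<\mu_1}\left\{\frac{(1+\kappa)c_1}{K_1^-(\theta)}+\sum_{j\ge2}\frac{c_j}{K_j^+(\theta)}\right\}.$$

*(b) If $\kappa=0$, then $C_0(\nu)\le C(\nu)\le\min\{a,2\}\,C_0(\nu)$. The factor $\min\{a,2\}$ cannot be lowered, even for $c=1$ and pools of two Bernoulli hypotheses.*

**Proof:** (a) Here $a+2\kappa\ge2+\kappa$, so $\Phi(x,y)=\max\{x/(1+\kappa),y\}$. For each $\theta\in(\mu_2,\mu_1)$, the allocation in the formula is feasible by monotonicity.

Conversely, let $t$ be feasible. The constraint at $\mu_2$ gives $t_1K_1^-(\mu_2)\ge1+\kappa$. Let $\theta<\mu_1$ be the largest point with $t_1K_1^-(\theta)\ge1+\kappa$. Just above $\theta$, feasibility forces $t_jK_j^+\ge1$ for every $j\ge2$. By continuity this also holds at $\theta$. Hence $\theta>\mu_2$, and $t$ dominates the allocation in the formula.

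(b) Put $b=\min\{a,2\}$. The bounds follow from $(x+y)/b\le\Phi(x,y)\le x+y$.

For sharpness, take Bernoulli means $1/2\pm\Delta$ and let $\Delta\to0$. By (1), $K_1^-$ and $K_2^+$ are Bernoulli divergences on $[\mu_2,\mu_1]$. Uniformly there,

$$K_1^-(\theta)=(2+o(1))(\mu_1-\theta)^2,\qquad K_2^+(\theta)=(2+o(1))(\theta-\mu_2)^2.$$

Equal allocation gives $C_0\le(1+o(1))/(2\Delta^2)$. For any feasible $t$, there is a $\theta$ with $t_1K_1^-(\theta)=t_2K_2^+(\theta)$. Since $\Phi(x,x)=2x/b$, both sides are at least $b/2$. Therefore

$$t_1+t_2\ge\frac{b}{4+o(1)}\left(\frac1{(\mu_1-\theta)^2}+\frac1{(\theta-\mu_2)^2}\right)\ge\frac{b-o(1)}{2\Delta^2}.\qquad□$$

In part (a), the winner pays for a union bound over all $k$ hypotheses, including those outside the pool. This effect persists at fixed confidence, and it is present even when the pool contains every hypothesis.

**Theorem 8** *Let $\delta=1/200$, $\Delta=k^{-1/2}$ and $\epsilon<\Delta$. Let the profile consist of Bernoulli distributions with means $1/2+\Delta$ and $1/2$, and $k-2$ constants equal to $1/4$. For large $k$, every $0$-consistent PAO algorithm takes $\Omega(k\ln k)$ samples with probability at least $1/2$.*

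**Proof:** Apply proposition 5 with $q=\lfloor(k-1)/2\rfloor$, $j=2$, $\theta=1/2-\Delta$ and $\lambda_2=\nu_2$. Let $\lambda_1$ be Bernoulli with mean $1/2-2\Delta$. Take $x=\ln q$, $y=0$, $z=20$ and $n_1=\lfloor\ln q/(96\Delta^2)\rfloor$. For $\Delta\le1/8$,

$$E\ell_1=\Big(1+\frac{9\Delta^2}{1/4-4\Delta^2}\Big)^{n_1}\le e^{48\Delta^2n_1}\le\sqrt q.$$

Also $\ell_2=1$. Let $n_2\to\infty$ and add the error probability $\delta$. This gives $P(N_1\le n_1)\le q^{-1/2}+0.1+44\delta$, which is below $1/2$ for large $k$. □

Without consistency, $O(k\ln\ln k)$ samples suffice on this profile with probability $1-\delta$ (Karnin et al 2013). So no constant bounds the price of perfect consistency over all $k$.

## 5 Implication to Exact Selection

The tolerance $\epsilon$ lets RankHS settle every score after finitely many samples. We now remove it. Call an algorithm *exact* if, on every problem with distinct means, its table is almost surely consistent and, for each pool, it returns the best member with probability at least $1-\delta$ using a finite expected number of samples. Nothing is required when means are tied.

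**Theorem 9** *Exact algorithms exist for all $k$ and $\delta>0$. If $k\ge3$ and $\delta\le1/9$, none of them is deterministic.*

**Proof:** For existence we use randomly shifted rounding, as in replicable estimation (Impagliazzo et al 2022). Let the seed $\omega$ be uniform on $[0,1]$. For $r\ge1$, let $\hat\mu_{i,r}$ be the average of the first $n_r=\lceil k/\delta\rceil^216^r$ entries of row $i$, and put $D_i(r)=\lfloor2^r\hat\mu_{i,r}+\omega\rfloor$. Compute these digits until the sequences of all pool members differ, and return the lexicographically largest. This choice is consistent. If $\mu_j<\mu_i$, then

$$P(D_j(r)>D_i(r))\le2^rE(\hat\mu_{j,r}-\hat\mu_{i,r})^+\le2^r/\sqrt{n_r}\le2^{-r}\delta/k.$$

Summing over $r$ and $j$ bounds the error by $\delta$. For distinct means and large $r$, Hoeffding's inequality makes $P(D_i(r)=D_j(r))$ exponentially small in $n_r$. So the expected sample size is finite.

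Now suppose that a deterministic exact algorithm exists. Give $H_1,H_2,H_3$ Bernoulli utilities, and give any further hypotheses distinct constants below $0.1$. For a fixed row $\xi$ of $H_3$ and $i=1,2$, let $f_i^\xi(\mu)$ be the probability that $i\succ3$ when $H_i$ has mean $\mu$. Draw $\xi$ with mean $0.1$, and let $J=[0.2,0.6]$.

*Step 1: the comparison probability must jump.* Given $\xi$, the events $1\succ3$ and $3\succ2$ are independent, because there is no seed. Together they almost surely imply $1\succ2$, which does not depend on $\xi$. The same holds with 1 and 2 exchanged. So for almost every $\xi$ and all rationals $\mu<\mu'$ in $J$,

$$f_1^\xi(\mu)\big(1-f_2^\xi(\mu')\big)\le\delta,\qquad f_2^\xi(\mu)\big(1-f_1^\xi(\mu')\big)\le\delta.$$

Apply these in turn through an intermediate rational. If $f_1^\xi(\mu)\ge1/3$, it follows that $f_1^\xi\ge2/3$ at every larger rational in $J$.

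*Step 2: the jump lies in $J$ with positive probability.* Temporarily give $H_3$ mean $0.4$, and compare it with $H_1$ at mean $0.3$ and at mean $0.5$. For large $n$, the two probabilities of erring or reading more than $n$ entries of row 3 sum to less than $1/3$, since $2\delta<1/3$. Some binary prefix of length $n$ therefore has conditional sum below $1/3$.

Let $Y$ be the set of rows with that prefix. It has positive probability at mean $0.1$ as well. Every $\xi\in Y$ has $f_1^\xi(0.3)<1/3$ and $f_1^\xi(0.5)>2/3$. Let $w(\xi)$ be the infimum of the rationals in $J$ at which $f_1^\xi\ge1/3$. By step 1, for almost every $\xi\in Y$ we have $w(\xi)\in[0.3,0.5]$. Moreover $f_1^\xi<1/3$ at the rationals of $J$ below $w(\xi)$, and $f_1^\xi\ge2/3$ at those above it.

*Step 3: a mean near the jump is too expensive.* Bisect $[0.3,0.5]$ repeatedly, keeping a closed half that carries at least half of the remaining mass of $w$. The limit point $\mu$ satisfies

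$$P\big(\xi\in Y,\ |w(\xi)-\mu|\le2^{-r}\big)\ge2^{-r}P(Y)\quad\text{for all }r\ge1.$$

For almost every such $\xi$, there is a rational $\mu'\in J$ with $|\mu'-\mu|\le2^{1-r}$ and $|f_1^\xi(\mu)-f_1^\xi(\mu')|\ge1/6$. With $\xi$ fixed, the run on $\{1,3\}$ is a sequential test on row 1. Wald's identity and Pinsker's inequality give

$$E_\mu[N_1\mid\xi]\ \mathrm{kl}(\mu,\mu')\ge2(1/6)^2,$$

where the Bernoulli divergence satisfies $\mathrm{kl}(\mu,\mu')\le(\mu-\mu')^2/0.16\le25\cdot4^{-r}$. Hence $E_\mu N_1\ge2^rP(Y)/450$ for every $r$. The expected sample size is infinite for the distinct means $\mu$ and $0.1$, a contradiction. □

## 6 Related Work

The PAO model, the cost criterion and the interval-based skeleton follow Fong (1995), who varies the sampling strategy under a fixed termination condition. The optimal constant without consistency is due to Garivier and Kaufmann (2016). It was extended to nonparametric classes (Agrawal et al 2020, Jourdan et al 2022) and to unequal costs (Kanarios et al 2024, Qin & Russo 2024). Those results concern one pool at a time. The constant $C(\nu)$ reduces to $C_0(\nu)$ at $\kappa=0$, $a=1$, and our lower bound exceeds it by using runs on other pools.

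Bounds that optimize over a separating level, as in theorem 7(a), appear as upper bounds for interval algorithms (Kaufmann & Kalyanakrishnan 2013). The asymmetric confidence levels $\delta/k$ and $\delta$ are those of LUCB++ (Simchowitz et al 2017). That paper also proves lower bounds by altering a table of samples. For Gaussian utilities it shows that the winner needs order $\max_j(\mu_1-\mu_j)^{-2}\ln(j/\delta)$ samples, so that only close rivals enter its union bound. Theorem 8 shows that under perfect consistency every rival enters. Averaging likelihood ratios over a hidden location, as in proposition 5, is a standard device of detection theory.

Consistency has been studied qualitatively for samples of fixed size. Fey and Clarke (2012) prove an Arrow-type impossibility theorem for rank-based comparisons. Lumley and Gillen (2016) show that transitive two-sample tests essentially compare one-sample summaries, which is the idea behind our scores. Esteves et al (2016) connect logically coherent tests with region estimators. We know of no earlier determination of the sequential sampling cost of consistency, or of its dependence on $\eta$.

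Two cases are not settled here. Our bounds meet as $\delta\to0$ and then $\epsilon\to0$, so they do not give the best constant at a fixed tolerance. We also have not treated $\eta>\delta$.

## 7 Conclusion

We asked what it costs for selections from overlapping pools to agree. There are three findings. (1) The optimal leading cost for every profile is determined by the thresholds $\ln(k/\delta)$, $\ln(1/\delta)$ and $\ln(k^2/\eta)$, and RankHS attains it. (2) When $\eta\le k\delta^2$, interval separation and a union bound for the winner are unavoidable to first order. These two features of GenHS are thus the price of consistency. (3) Without a tolerance, perfect consistency at finite expected cost requires a random seed shared between runs.
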